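# Minimal entropy production under approximate constraints on rate matrix dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subsystem whose rate matrix ignores the rest of a composite system must dissipate all the mutual information that it loses. I ask whether this "Landauer loss" survives when the rates may depend on the rest by a factor of at most $e^\varepsilon$. The subsystem has $M$ states, the rest is held fixed, and the driving is otherwise arbitrary. I show that changing the mutual information by $\Delta I$ produces entropy at least $|\Delta I|-5M3^M\varepsilon^{1/4}$, however long the protocol. The exponential dependence on $M$ is unavoidable: for any fixed initial distribution, $O(\ln(1/\varepsilon))$ initially empty states drive the loss to zero as $\varepsilon\to0$. For protocols under which the subsystem's record of the rest only degrades, the transition from full loss to none is sharp, at $M\sim\ln(1/\varepsilon)/\ln(2\sqrt e)$.

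---

*Introduction.—* Restrictions on which parts of a system can affect one another have a thermodynamic price. Wolpert [1] calls a set of subsystems a *community* if its rates do not depend on anything outside it. He shows that the global entropy production (EP) rate is at least the rate at which a community's own transitions destroy its mutual information with the outside. When the outside is held fixed, this Landauer loss is the modularity dissipation of Boyd, Mandal and Crutchfield [2]. Related bounds now cover circuits [3,4], constrained driving protocols [5], and systems with simultaneous transitions [6].

These results assume that the forbidden dependence is exactly zero, which is often only an approximation [6]. As an illustration, take two correlated registers, and erase one while it feels a stray field from the other, of energy $\varepsilon k_BT$. One might expect the loss to change by $O(\varepsilon)$. Churilov [7] proves a bound of that size for the free energy stored in the correlations, but points out that it does not determine the optimal work. The difficulty is that the stray field acts at every transition, and a slow protocol makes arbitrarily many transitions.

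In this paper I determine, up to a constant factor, how many states a subsystem needs in order to exploit such a leak while the rest of the system is held fixed. For a fixed correlated initial distribution the answer is $\Theta(\ln(1/\varepsilon))$. With fewer states the bound of [1] persists, and with more it disappears. I also find the exact constant among protocols that retain the data-processing property of exact communities.

It was known that hidden states can lower EP when the rates are unconstrained [8]. They never lower the Landauer loss of an exact community, so the effect found here requires both the spare states and the leak.

*Approximate communities.—* I write $x$ for the state of a subsystem with $M\ge2$ states, and $y$ for the state of the rest. The variable $y$ takes finitely many values, each with $p(y)>0$, and does not change. This is the windowed dynamics of [1], and the setting of [2].

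A **protocol** specifies the rate $K^x_{x'}(y;t)$ of each transition $x\to x'$ over a finite time interval. The rates are piecewise continuous. So that states can be emptied, they may diverge at finitely many instants, provided $p(x,y;t)$ stays continuous. The subsystem is an **$\varepsilon$-community** if

$$K^x_{x'}(y;t)\le e^\varepsilon K^x_{x'}(y';t)\qquad\text{for all }x\ne x',\ y,\ y',\ t. \tag{1}$$

In terms of the fluxes $J_{xx'}(y)=K^x_{x'}(y;t)\,p(x,y;t)$, the total EP is

$$\sigma=\int dt\sum_{x\ne x'}\sum_y J_{xx'}(y)\ln\frac{J_{xx'}(y)}{J_{x'x}(y)} . \tag{2}$$

The **local** EP, $\sigma^X\ge0$, is the corresponding expression for the summed fluxes $\bar J_{xx'}=\sum_yJ_{xx'}(y)$. I write $I$ for the mutual information between $x$ and $y$, and $\Delta I$ for its final value minus its initial value. For $\varepsilon=0$, the decomposition in [1] integrates to

$$\sigma=\sigma^X-\Delta I,\qquad \Delta I\le0 . \tag{3}$$

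Call a protocol **monotone** if for all $t<t'$, the distribution $p(t')$ can be obtained from $p(t)$ by applying to $x$ a stochastic matrix that does not depend on $y$. Every protocol with $\varepsilon=0$ is monotone.

*EP bounds for approximate communities.—* The first result extends Eq. (3) to $\varepsilon>0$.

**Theorem 1.** *If an $\varepsilon$-community with $M$ states evolves while the rest is held fixed, then*

$$\sigma\ \ge\ \sigma^X+|\Delta I|-5M\,3^M\varepsilon^{1/4}. \tag{4}$$

*If the protocol is also monotone, then for every $0<\alpha<1$,*

$$\sigma\ \ge\ \sigma^X+|\Delta I|-3M^2\big(5\varepsilon\beta_\alpha^M\big)^{\alpha/2},\qquad \beta_\alpha:=\frac{2}{\sqrt e}(1-\alpha)^{-1/\alpha}. \tag{5}$$

Note that $\beta_\alpha\to2\sqrt e$ as $\alpha\to0$. Neither error term depends on the duration, the size of the rates, the initial distribution, or the size of the rest of the system.

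Eq. (4) also covers a case with no counterpart in [1], since an approximate community can *gain* information. When the error term is small, it must produce about one nat of entropy for each nat gained.

The proof, in Appendices A–D, represents the joint distribution by convex polygons with at most $M+1$ edges, so that $\Delta I$ becomes an area. This representation is classical [9]. Area swept by long edges is paid for in EP, while area swept by edges of length $O(\varepsilon)$ may be free. I bound the net free area by a potential function, constructed one edge at a time. The construction borrows the McShane–Whitney extension of Lipschitz functions [10], and weights each point by the width of its Macbeath region [11].

*The number of states needed to avoid Landauer loss.—* Fix an initial distribution $p$ with mutual information $I$, in which $m$ states of the subsystem are occupied. The other $M-m$ states start empty. Let $L(M,\varepsilon)$ be the infimum of $\sigma$ over protocols that obey Eq. (1) and end with $x$ independent of $y$. Let $L^\downarrow(M,\varepsilon)\ge L(M,\varepsilon)$ be the infimum over the monotone ones.

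**Theorem 2.** *Fix $p$, hold $y$ fixed, and let $\varepsilon\to0^+$ with $M/\ln(1/\varepsilon)\to c$. Put $c_*:=1/\ln(2\sqrt e)\approx0.838$. Then*

$$
\begin{aligned}
L&\to I &&\text{if } c<1/\ln81\approx0.228,\\
L^\downarrow&\to I &&\text{if } c<c_*,\\
L,\ L^\downarrow&\to 0 &&\text{if } c>c_* .
\end{aligned}\tag{6}
$$

*Moreover, suppose that $p(y|x)\ge\pi_0>0$ for all $y$ and all occupied $x$, and that $0<\varepsilon\le1$. Then*

$$L^\downarrow(M,\varepsilon)=0\qquad\text{whenever}\qquad M>m+1+\log_2\frac{2\sqrt2}{\varepsilon\pi_0}. \tag{7}$$

The protocol is given in Appendix E. Its basic step transfers probability between two states. This can be done almost reversibly if their posteriors $p(\cdot|x)$ are within a distance of order $\varepsilon$.

If the posteriors are far apart, one empty state is used as a buffer. The buffer is filled equally from both states, which halves the distance that each transfer must cross. It is then diluted with the contents of the target state, at ever smaller distances. Each of these transfers is performed in the same way, using the next empty state. Averaged on a logarithmic scale, every buffer shrinks the distance by the factor $2\sqrt e$.

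The recursive halving resembles Bennett's reversible pebble game [12]. The dilution step was suggested by the way narrow branching programs amplify a small bias [13].

*Example.—* Let $x$ and $y$ be unbiased bits that agree with probability $0.9$, so that $I\approx0.368$. If the subsystem is an exact community, erasing $x$ produces at least this much entropy, however many states the subsystem has.

Now allow a leak of $\varepsilon=10^{-16}$. If the subsystem has only its two states, Eq. (4) shows that the loss falls by at most $0.009$. If it has $61$ states, Eq. (7) shows that the loss is zero.

The rates used for this erasure depend on $y$ only while a single pair of states is connected. They therefore obey detailed balance for an energy whose $y$-dependent part never exceeds $10^{-16}k_BT$.

*Discussion.—* These results give a test for when a weak coupling can be neglected in a bound on Landauer loss. If no limit is placed on the driving, the coupling must be exponentially small in the number of states, and a sufficiently small exponential is enough.

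Three questions remain open. First, I have proved that $c_*$ is the exact threshold only for monotone protocols. For general protocols the transition lies between $1/\ln81$ and $c_*$. Second, the construction uses very many transitions, and I have not determined the best tradeoff when their number is limited. Third, the bounds do not cover processes in which $y$ evolves at the same time as $x$.

---

## Appendix A: Reduction to moving polygons

Assume $\sigma<\infty$. I write $f_\pm$ for the positive and negative parts of $f$, and $[z,z']$ for the interval between $z$ and $z'$, in either order. Any affine $f$ on an interval $U$ obeys

$$\max_U|f|\le\frac{1+\sqrt2}{|U|}\int_U|f| . \tag{A1}$$

Indeed, if its zero divides $U$ in the ratio $v:(1-v)$ with $v\ge1/2$, the ratio of maximum to mean is $2v/(v^2+(1-v)^2)\le1+\sqrt2$. If it has no zero in $U$, the ratio is at most $2$.

For each $y$, put $r_x=p(x|y)/p(x)$ for occupied $x$, and define

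$$P(k)=-\sum_x\min\{k\,p(x),\,p(x|y)\},\qquad k\ge0 .$$

This function is convex and piecewise affine, with breaks at the $r_x$ and slopes in $[-1,0]$. Since $I=\sum_yp(y)\sum_xp(x)\,r_x\ln r_x$ and $(r\ln r)''=1/r$,

$$I=\sum_yp(y)\int_0^\infty\big[P(k)+\min(k,1)\big]\frac{dk}k .$$

Let $I_\Lambda$ be the contribution of $k\le\Lambda$. The bracket lies between $0$ and $\sum_xp(x)(r_x-k)_+$. Using $r_x\le1/p(x)$ and $\sum_yp(y)r_x=1$ gives

$$0\le I-I_\Lambda\le\sum_xp(x)\Big(\ln\frac1{\Lambda p(x)}\Big)_+\le\frac M{e\Lambda}. \tag{A2}$$

For each transition with $\bar J_{xx'}>0$, put $z=J_{xx'}(y)/(p(y)\bar J_{xx'})$, and let $z'$ be the same quantity for the reverse transition. Both average to $1$ over $y$. Also, $z\ln(z/z')-z+z'=\int_{[z,z']}|k-z|\,dk/k$. Therefore

$$\sigma-\sigma^X=\sum_yp(y)\int dt\sum_{x\neq x'}\bar J_{xx'}\int_{[z,z']}|k-z|\frac{dk}k . \tag{A3}$$

The ratio $z/r_x$ is the rate $K^x_{x'}(y)$ divided by its average under $p(\cdot|x)$. So by Eq. (1), $z$ is within a factor $e^\varepsilon$ of $r_x$. Similarly, $z'$ is within a factor $e^\varepsilon$ of $r_{x'}$.

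At almost every time, no flux enters or leaves an empty state. At such times the master equation gives, away from the breaks,

$$|\partial_tP(k)|\le\sum_{x\ne x'}\bar J_{xx'}\,|k-z|\,\mathbf 1\{k\in[r_x,r_{x'}]\}. \tag{A4}$$

Fix $a>0$. For each transition, let $U=[r_x,r_{x'}]\cap[0,a]$ and $U'=[z,z']\cap[0,a]$. Corresponding endpoints, truncated at $a$, differ by at most $a\varepsilon$. Hence $|U\setminus U'|\le2a\varepsilon$, and Eq. (A1) gives

$$\Big(1-\frac{5a\varepsilon}{|U|}\Big)_+\int_U|k-z|\,dk\le\int_{U'}|k-z|\,dk .$$

Rescale by setting $P^a(k)=P(ak)/a$ on $[0,1]$. This function has at most $M+1$ edges (maximal intervals on which it is affine), slopes in $[-1,0]$, and $|P^a|\le1$. Each $U/a$ of positive length is a union of edges $E$. So Eq. (A4) implies

$$\ell:=\int dt\sum_E\Big(1-\frac{5\varepsilon}{|E|}\Big)_+\int_E|\partial_tP^a|\ \le\ \frac1{a^2}\int dt\sum_{x\ne x'}\bar J_{xx'}\int_{U'}|k-z|\,dk . \tag{A5}$$

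Appendices C and D provide constants $\eta$, independent of $y$ and $a$, such that

$$\Big|\Delta\int_0^1P^a\Big|\le\ell+2\eta . \tag{A6}$$

Let $\nu$ be the measure $da/a^2$ on $(0,\Lambda)$ plus an atom $1/\Lambda$ at $\Lambda$. Then $\nu([k,\Lambda])=1/k$ and $\int a^2d\nu=2\Lambda$. Multiply Eq. (A6) by $a^2$, integrate against $\nu$, and average over $y$. By Eqs. (A3) and (A5), this gives $|\Delta I_\Lambda|\le\sigma-\sigma^X+4\eta\Lambda$. Adding Eq. (A2) and optimizing $\Lambda$,

$$|\Delta I|\le\sigma-\sigma^X+4\sqrt{\eta M/e}. \tag{A7}$$

## Appendix B: Approximating a polygon with one fewer edge

Let $\mathcal P_n$ be the set of functions on $[0,1]$ that are maxima of at most $n$ affine functions. The **line** of an edge is the affine function on it. A **vertex** is a point where two edges meet.

A **path** is a map $s\mapsto P_s\in\mathcal P_n$ that is Lipschitz in the uniform norm. All but countably many $s$ are two-sided limits of times at which the number of edges is the same as at $s$. Along those times the lines converge to the lines of $P_s$. So for almost every $s$, the derivative $\partial_sP_s$ is affine on each edge. Moreover, along those times the path agrees to first order with the **straight path** in which each line moves at constant velocity.

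For $\tau\ge0$ define

$$S_\tau Q(k)=\tfrac12\big[Q(k-\tau)+Q(k+\tau)\big],$$

with $S_\tau Q(k)=+\infty$ if either argument is outside $[0,1]$. For convex $Q$ this is nondecreasing in $\tau$.

Fix $P\in\mathcal P_n$ with $n\ge2$. A **move** is a nonconstant path in $\mathcal P_{n-1}$ along which each value $Q_s(k)$ travels monotonically toward $P(k)$ without passing it. Call $Q\in\mathcal P_{n-1}$ **rigid** if no move starts at $Q$.

**Lemma 3.** *Let $Q$ be rigid.*

*(a) If $P\in\mathcal P_{n-1}$, then $Q=P$.*

*(b) $Q$ equals $P$ somewhere, and its slopes lie between the least and greatest slopes of $P$.*

*(c) For each edge $E=[b,b']$ of $P$ there are $A_0,A_1\ge0$ with $A_0+A_1=|E|$ such that, for $k=(1-u)b+ub'$ with $0<u<1$,*

$$\tau>(1-u)A_0+uA_1\quad\Longrightarrow\quad S_\tau Q(k)>P(k).$$

*Proof.* The function $g=P-Q$ is convex on each edge of $Q$. Suppose that on some edge a nonzero affine $f$ has the sign of $g$ and obeys $|f|\le C|g|$. Then adding $sf$ to the line of that edge is a move, for small $s$.

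Such an $f$ exists if $g<0$ at an endpoint of the edge, or if $g>0$ throughout its interior. In either case $g$ has at most one zero $k_0$ on the edge. Take $f=\pm(k-k_0)$, or $f=\pm1$ if there is no zero.

Hence $g\ge0$ at all endpoints of edges of $Q$, and each edge has one of two types:

- **Type I:** $g$ vanishes on a subinterval.
- **Type II:** it does not, and the interior of the edge contains a vertex of $P$ at which $g\le0$ and $g$ is minimal on the edge.

This proves (b).

A type I edge contains the whole edge of $P$ with the same line. Suppose instead that its right endpoint $v$, say, is interior to that edge of $P$. On the next edge of $Q$, $g$ is negative just after $v$ and returns to zero at some $k_0$. Adding $s(k-k_0)$ to that next line is a move, since the type I line keeps $Q_s\ge P$ near $v$.

If $Q\ne P$, then $Q$ has exactly $n-1$ edges, since a spare line would permit a move. If $g>0$ somewhere, then $g>0$ at an endpoint of some edge, and a new line can raise $Q$ near that endpoint. Otherwise some edge has $g=0$ at its ends and $g<0$ inside. On that edge, subtract $s$ times the distance to the nearer end.

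Now let $E=[b,b']$ be an edge of $P$ with line $\lambda$ and $0<b<b'<1$. I claim:

$(*)$ $Q$ has a vertex $w\in E$, it is affine on $[b,w]$ and on $[w,b']$, and $Q\ge\lambda$ outside $(b,b')$.

This is clear if $Q=P$. If $Q\ne P$ and all its edges have type I, then $P$ has $n$ lines and $Q$ is $P$ with one line deleted. For the deleted edge, take $w$ where its two neighbors' lines meet. For any other edge, take an endpoint shared with a retained neighbor.

Otherwise, choose one type II edge. In every type II edge, mark an interior vertex of $P$ with $g\le0$. In every type I edge, mark the end of the contained edge of $P$ that faces the chosen edge. These are $n-1$ distinct vertices of $P$, so $P$ has $n$ edges and all its vertices are marked.

Thus $b$ and $b'$ are the marks of consecutive edges of $Q$, which meet at some $w\in E$. We have $Q\ge\lambda$ at $b$ and $b'$, and $Q(w)\le\lambda(w)$. If $w>b$, convexity gives $Q\ge\lambda$ on $[0,b]$. If $w=b$, the edge of $Q$ ending there has type I, and its line is at least $\lambda$ on $[0,b]$. The right side is symmetric, which proves $(*)$.

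Whenever $Q\neq P$ we have found that $P$ has $n$ edges, which proves (a).

For (c), take $w$ from $(*)$, or take $w\in E\cap\{0,1\}$ if $E$ reaches the boundary. Put $A_0=w-b$ and $A_1=b'-w$. The hypothesis implies $\tau>|k-w|$, which settles the boundary case.

If $Q(w)\ge\lambda(w)$, then $Q\ge\lambda$ everywhere, and the vertex at $w$ gives $S_\tau Q(k)>Q(k)\ge P(k)$. If instead $h=\lambda(w)-Q(w)>0$, then $Q-\lambda$ dominates both $-h(k-b)/A_0$ and $-h(b'-k)/A_1$. Evaluating the first at $k-\tau$ and the second at $k+\tau$,

$$S_\tau Q(k)-P(k)\ge\frac h2\Big(\frac1{A_0}+\frac1{A_1}\Big)\big[\tau-(1-u)A_0-uA_1\big]>0 .\qquad\square$$

## Appendix C: Proof of Eq. (4)

Let $\theta_\delta(d)=0$ for $d<\delta$, and $\theta_\delta(d)=1-\frac12\sqrt{\delta/d}$ for $d\ge\delta$. Call $\Phi:\mathcal P_n\to\mathbb R$ **$\delta$-admissible** if it is $1$-Lipschitz in $L^1$ and, almost everywhere along every path,

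$$\Big|\frac{d}{ds}\Phi(P_s)\Big|\le\sum_E\theta_\delta(|E|)\int_E|\partial_sP_s| .$$

Let $T\ge\delta$ be a random variable with $\Pr[T>\tau]=\omega(\tau):=\min(1,\sqrt{\delta/\tau})$. Given $\Phi$ on $\mathcal P_{n-1}$, define for $P\in\mathcal P_n$

$$\Gamma(P,Q)=\mathbb E\int(P-S_TQ)_++\int(Q-P)_+,\qquad F^\pm(P)=\inf_{Q\in\mathcal P_{n-1}}\big[\pm\Phi(Q)+\Gamma(P,Q)\big].$$

**Lemma 4.** *If $\Phi$ is $81\delta$-admissible, then both infima are attained at rigid polygons, and $\frac12(F^+-F^-)$ is $\delta$-admissible on $\mathcal P_n$.*

*Proof.* **Step 1: moving to a rigid polygon.** Fix $Q_0\in\mathcal P_{n-1}$ and an interval $N$, possibly empty, with $|N|\le\delta$. Let $G=\{k:P(k)>Q_0(k)\}$. Give each point $(k,h)$ between the graphs of $Q_0$ and $P$ the weight

$$\begin{cases}0&k\in N,\\ \Pr[S_TQ_0(k)\le h]&k\in G\setminus N,\\ 1-\omega(\operatorname{dist}(k,G))&\text{otherwise.}\end{cases}$$

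For $Q$ between $Q_0$ and $P$, let $W(Q)$ be the weighted area between $Q_0$ and $Q$. I claim that some rigid $Q$ between them satisfies

$$|\Phi(Q)-\Phi(Q_0)|\le W(Q). \tag{C1}$$

The polygons of $\mathcal P_{n-1}$ between $Q_0$ and $P$ that satisfy Eq. (C1) form a nonempty compact subset of $L^1$. It suffices to show that moves preserve Eq. (C1), since then the member closest to $P$ is rigid.

During a move, consider an edge $E$ of the current polygon $\tilde Q$, with velocity $f$. It splits into at most two intervals $U$ on which $f$ has constant sign. If $f>0$ on $U$, then $Q_0\le\tilde Q$ there, so $S_\tau Q_0(k)\le\tilde Q(k)$ for $\tau<\operatorname{dist}(k,\partial U)$. If $f<0$ on $U$, then $U$ is disjoint from $G$. In both cases the weight being swept is at least $1-\omega(\operatorname{dist}(k,\partial U))$ outside $N$.

By symmetry about the midpoint of $U$,

$$\int_U|f|\,\omega(\operatorname{dist}(k,\partial U))\le\sqrt{8\delta/|U|}\int_U|f| .$$

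If there are two intervals, then $\int_U|f|\propto|U|^2$, and Cauchy–Schwarz gives $\sum|U|^{3/2}/\sum|U|^2\le\sqrt{2/|E|}$. Use Eq. (A1) for the contribution of $N$. The edge then sweeps weighted area at a rate of at least

$$\Big[1-4\sqrt{\delta/|E|}-(1+\sqrt2)\,\delta/|E|\Big]\int_E|f| .$$

For $|E|\ge81\delta$ the bracket is at least $\theta_{81\delta}(|E|)$. For shorter edges, $\theta_{81\delta}$ vanishes and the weights are nonnegative. This proves the claim.

**Step 2: rigid minimizers.** Take $N$ empty, let $Q$ be as in Step 1, and put $D=(Q_0-Q)_+$. Then

$$\Gamma(P,Q_0)-W(Q)=\mathbb E\int\big(P-\max(Q,S_TQ_0)\big)_++\int(Q-P)_++\int D\,\omega(\operatorname{dist}(k,G)).$$

The function $(P-S_\tau Q)_+$ vanishes unless $k\in G$ and $k\pm\tau\in[0,1]$. On that set it is at most $(P-\max(Q,S_\tau Q_0))_++S_\tau D$. The integral of $S_\tau D$ over that set is at most $\int D\,\mathbf 1\{\operatorname{dist}(k,G)\le\tau\}$. Taking expectations gives $\Gamma(P,Q)\le\Gamma(P,Q_0)-W(Q)$.

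By Eq. (C1), $Q$ therefore does at least as well as $Q_0$ in both infima. Rigid polygons are precompact in the uniform norm by Lemma 3(b), so minimizers exist, and they can be taken rigid.

Lemma 3(a) now gives $F^\pm=\pm\Phi$ on $\mathcal P_{n-1}$. Also, $F^\pm$ are $1$-Lipschitz, because each $\Gamma(\cdot,Q)$ is.

**Step 3: short edges.** Suppose $P$ has $n$ edges, including an edge $N$ with $|N|\le\delta$. Delete its line to obtain $\hat P\in\mathcal P_{n-1}$, which equals $P$ outside $N$. Since $T\ge\delta$, we have $\Gamma(P,\hat P)=0$.

Apply Step 1 to any $Q_0$, with target $\hat P$ and this $N$. By Lemma 3(a) the result is $\hat P$ itself, so

$$|\Phi(\hat P)-\Phi(Q_0)|\le W(\hat P)\le\Gamma(P,Q_0).$$

Hence $F^\pm(P)=\pm\Phi(\hat P)$. In particular, $F^\pm$ are locally independent of the line of any edge shorter than $\delta$.

**Step 4: admissibility.** By the remarks in Appendix B, it suffices to bound first-order changes along straight paths. If $P$ has fewer than $n$ edges, the bound follows from the admissibility of $\Phi$.

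Otherwise let $f$ be the velocity. By Step 3 we may set $f=0$ on edges shorter than $\delta$. Let $Q$ be a rigid minimizer at $P$. By Lemma 3(c), $S_TQ>P$ inside $E$ whenever $T>|E|$. Holding $Q$ fixed and using dominated convergence, the rate of increase of $F^\pm$ is at most

$$\sum_E\int_E\big[(1-\omega(|E|))f_++f_-\big].$$

The same holds with $f$ replaced by $-f$. So the derivatives of $F^+$ and $F^-$ lie in a common interval of length $\sum_E(2-\omega(|E|))\int_E|f|$. Half their difference obeys the required bound. $\square$

It remains to compare these potentials with area. Suppose $P$ has slopes in $[-1,0]$. Then so does a rigid $Q$, and $|P-Q|\le1$. Moreover $S_\tau Q-Q\le\tau/2$ outside a set of measure at most $2\tau$. Hence

$$\Gamma(P,Q)\ge\|P-Q\|_1-\tfrac52\,\mathbb E\min(1,T)\ge\|P-Q\|_1-5\sqrt\delta .$$

Conversely, $\Gamma(P,Q)\le\|P-Q\|_1$ for every $Q$. We can take $Q\le P$ by deleting a line, or $Q\ge P$ by replacing two adjacent edges with a chord. (Take $Q=P$ if $P\in\mathcal P_{n-1}$.) These polygons also have slopes in $[-1,0]$ and lie within $1$ of $P$.

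It follows that $|F^\pm(P)\mp\int P|$ is at most $5\sqrt\delta$ plus the supremum of $|\Phi(Q)-\int Q|$ over polygons with those two properties.

Now put $\delta_n=10\varepsilon\cdot81^{M+1-n}$. We may assume $\delta_1\le1$, since otherwise the error in Eq. (4) exceeds $\ln M\ge|\Delta I|$. Start from $\Phi_1(P)=\theta_{\delta_1}(1)\int P$ on $\mathcal P_1$, and apply Lemma 4 a total of $M$ times. The result is a $10\varepsilon$-admissible $\Phi_{M+1}$ with

$$\Big|\Phi_{M+1}(P^a)-\int_0^1P^a\Big|\le\frac{M+1}2\sqrt{\delta_1}+5\sum_{n=2}^{M+1}\sqrt{\delta_n}\le4M\,9^M\sqrt\varepsilon=:\eta .$$

The polygon $P^a$ is continuous in time, and locally Lipschitz except at finitely many instants. Since $\theta_{10\varepsilon}(d)\le(1-5\varepsilon/d)_+$, we get $|\Delta\Phi_{M+1}(P^a)|\le\ell$. So Eq. (A6) holds, and Eq. (A7) gives Eq. (4), because $8/\sqrt e<5$.

## Appendix D: Proof of Eq. (5)

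For $h\ge Q(k)$, let $\rho_Q(k,h)=\max\{\tau:S_\tau Q(k)\le h\}$. Put $\kappa=2^\alpha/(1-\alpha)$. For $Q\le P$, define

$$R(P,Q)=\int_0^1dk\int_{Q(k)}^{P(k)}\rho_Q(k,h)^{-\alpha}\,dh .$$

Set $\Psi_1(P)=\int P$, and for $P\in\mathcal P_n$ set

$$\Psi_n(P)=e^{-\alpha/2}\sup_{Q\in\mathcal P_{n-1},\ Q\le P}\big[\kappa\Psi_{n-1}(Q)+R(P,Q)\big].$$

Each $\Psi_n$ is nondecreasing in $P$.

**Lemma 5.** *$\Psi_n$ is finite, and it is upper semicontinuous on sets of polygons with uniformly bounded values and slopes. Almost everywhere along a pointwise nondecreasing path,*

$$\frac d{ds}\Psi_n(P_s)\ge\sum_E|E|^{-\alpha}\int_E\partial_sP_s . \tag{D1}$$

*Proof.* The case $n=1$ is immediate. Assume the lemma for $n-1$. Given $Q_0\le P$, consider the polygons $Q\in\mathcal P_{n-1}$ with $Q_0\le Q\le P$ and

$$\kappa\big[\Psi_{n-1}(Q)-\Psi_{n-1}(Q_0)\big]\ge R(Q,Q_0).$$

This set is closed under increasing limits, so it has a maximal element $Q$.

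At a point swept by an edge $E$ during a move, $\rho_{Q_0}\ge\operatorname{dist}(k,\partial E)$. Also, for affine $f$,

$$\int_Ef\operatorname{dist}(k,\partial E)^{-\alpha}=\kappa|E|^{-\alpha}\int_Ef .$$

By the induction hypothesis, moves therefore stay in the set, so $Q$ is rigid. Since $\rho_Q\le\rho_{Q_0}$, we have $R(P,Q_0)\le R(Q,Q_0)+R(P,Q)$. Thus $Q$ does at least as well as $Q_0$ in the supremum.

The function $R$ is continuous under uniform convergence. Indeed, $\rho_Q(k,h)$ is continuous in $Q$ for $h>Q(k)$. It is also at least the distance from $k$ to the nearest end of an edge of $Q$, which gives uniform integrability. Together with Lemma 3(b), this shows that the supremum is attained at a rigid $Q$ and is upper semicontinuous.

Hold this $Q$ fixed as $P$ rises with velocity $f$. By Fatou's lemma and Lemma 3(c),

$$\frac{d\Psi_n}{ds}\ge e^{-\alpha/2}\sum_E\int_Ef\,\xi^{-\alpha},\qquad \xi:=(1-u)A_0+uA_1 .$$

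The inequality $\ln\xi\le\ln(u|E|)+\xi/(u|E|)-1$ gives $\int_0^12u\ln\xi\,du\le\ln|E|-\frac12$. By Jensen's inequality,

$$\int_0^12u\,\xi^{-\alpha}\,du\ge e^{\alpha/2}|E|^{-\alpha}.$$

The same holds with the weight $2(1-u)$. On each edge $f$ is a nonnegative combination of $u$ and $1-u$, so Eq. (D1) follows. $\square$

Suppose $P$ has slopes in $[-1,0]$. Then a rigid $Q$ has $P-Q\le1$, so $0\le R(P,Q)\le\kappa(n-1)$. Since $\kappa e^{-\alpha/2}=\beta_\alpha^\alpha\ge1$, iterating gives

$$|\Psi_{M+1}(P^a)|\le(M+1)^2\beta_\alpha^{\alpha M}.$$

A stochastic matrix that does not depend on $y$ can only increase $\sum_x\min\{kp(x),p(x|y)\}$. So under a monotone protocol, $P^a$ is nondecreasing in reversed time. The total change of the monotone function $\Psi_{M+1}(P^a)$ is at least the integral of its derivative.

Combining Eq. (D1) with $1\le(1-5\varepsilon/d)_++(5\varepsilon/d)^\alpha$ gives Eq. (A6) with

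$$\eta=(M+1)^2\big(5\varepsilon\beta_\alpha^M\big)^\alpha .$$

Eq. (A7) then gives Eq. (5), because $4(M+1)\sqrt{M/e}\le3M^2$ for $M\ge2$.

## Appendix E: Proof of Theorem 2

Write $\pi_x=p(\cdot|x)$, and define the distance between two occupied states as the Euclidean distance between their posteriors. The construction uses two monotone operations.

An **exchange** among a set of occupied states uses the rates $K^x_{x'}=p(x')$. It preserves their probabilities and brings their posteriors together exponentially fast. It has $\sigma^X=0$, so by Eq. (3) its EP is the information lost.

A **pour** from $x$ to $x'$ transfers probability at rate $j$ without changing $\pi_x$. It is generated by

$$K^x_{x'}(y)=\frac{\gamma+j}{p(x)},\qquad K^{x'}_x(y)=\frac{\gamma\,\pi_x(y)}{p(x',y)} .$$

Its EP per unit of probability transferred is $\ln(1+j/\gamma)$, which vanishes as $\gamma\to\infty$. These rates obey Eq. (1) if $\ln(\pi_x(y)/\pi_{x'}(y))$ varies by at most $\varepsilon$ over $y$. In particular, they do so if $x'$ starts empty.

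A long exchange among all occupied states, followed by pours, shows that $L\le L^\downarrow\le I$. The first two lines of Eq. (6) now follow from Theorem 1, taking $\alpha$ small for the second.

For the third line, begin with a brief exchange among all occupied states. At arbitrarily small EP, it makes every posterior entry at least some $\pi_0>0$ that does not depend on $\varepsilon$. (Omit this step for Eq. (7).) All later posteriors are mixtures of these, so pours obey Eq. (1) at distances below $d_0=\varepsilon\pi_0/2$.

Call a nondecreasing, right-continuous function $\varphi_n$ a **price** for $n$ empty states if the following holds. The outcome of any pour of probability $\mu$, at initial distance $d$, can be produced using $n$ empty states by a monotone protocol that obeys Eq. (1) and has EP at most $\mu d^2\varphi_n(d)$ plus an arbitrarily small amount.

With one empty state, pour $\mu$ into it, exchange it with the target, and pour it into the target. The information lost is at most $\mu D_{\rm KL}(\pi_x\|\pi_{x'})\le\mu d^2/\pi_0$. So $\varphi_1(d)=\mathbf 1\{d\ge d_0\}/\pi_0$ is a price.

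Now suppose $n+1$ empty states are available. Distances shrink during a pour, so by subdividing it we may assume $\mu<p(x')$. Reserve one empty state as a buffer, and use the other $n$ to perform the following pours.

1. Fill the buffer with probability $\mu$ from each of $x$ and $x'$, in small alternating portions of equal size. In round $i$ the distances are at most $di/(2i-1)$. As the portions shrink, the cost bound tends to $2\mu(d/2)^2\varphi_n(d/2)$.

2. Pour the remainder of $x'$ into the buffer, in small portions. When the buffer has probability $q$, its distance from $x'$ is $z=\mu d/q$. The cost bound tends to $\int z^2\varphi_n(z)\,dq\le\mu d\int_0^{d/2}\varphi_n(z)\,dz$.

3. Pour the buffer into $x'$, which is now empty.

The net effect is the desired pour, and the buffer is empty again. Therefore

$$\varphi_{n+1}(d)=\tfrac12\varphi_n(d/2)+\frac1d\int_0^{d/2}\varphi_n(z)\,dz=\mathbb E\,\varphi_n(Vd)$$

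is a price. Here $V=\frac12$ with probability $\frac12$, and otherwise $V$ is uniform on $(0,\frac12)$. Note that $\mathbb E\ln(1/V)=\ln2+\frac12=1/c_*$.

Finally, pour all the occupied states into one of them. The total probability poured is at most $1$, and all distances are at most $\sqrt2$. So, up to an arbitrarily small amount, the EP is at most

$$\frac2{\pi_0}\Pr\Big[V_1\cdots V_{M-m-1}\ge\frac{\varepsilon\pi_0}{2\sqrt2}\Big],$$

where the $V_i$ are independent copies of $V$. For $c>c_*$ this tends to zero by the law of large numbers, which proves the third line of Eq. (6). Since $V_i\le\frac12$, it is exactly zero under the condition in Eq. (7). $\square$
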